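# Reverse Information Closures of Exponential Families: The Counterexample Revisited

Claude

*Autonomous unpublished manuscript*

***Abstract*— Csiszár and Matúš constructed an exponential family on $\mathbb{R}^3$ whose reverse information closure fails both to be reverse information-closed and to be log-convex. Their theorem is derived here, for the same family, from one explicit formula for divergences of Pareto distributions. Their result that neither failure occurs for full standard families on the line or the plane is also given a short direct proof.**

***Index Terms*— Exponential family, information closure, log-convexity, Pareto distribution.**

## I. Introduction

For a probability measure (PM) $P$ and a set $\mathcal S$ of PMs, write $D(P\|\mathcal S)=\inf_{Q\in\mathcal S}D(P\|Q)$, where $D$ is the information divergence with natural logarithms. The *rI-closure* of $\mathcal S$ is
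$$cl_{rI}(\mathcal S)=\{P\colon D(P\|\mathcal S)=0\},$$
and $\mathcal S$ is *rI-closed* when it equals this closure. If two PMs with densities $p$ and $q$ are not mutually singular, their *log-convex combinations* are the PMs with densities proportional to $p^\alpha q^{1-\alpha}$, $0<\alpha<1$. A set of PMs is *log-convex* when it is stable under these combinations.

Whether the *rI*-closure of an exponential family must have these two properties was asked in [1, Remark 7]. Csiszár and Matúš [2] answered both questions by a counterexample on $\mathbb R^3$. Their proof passes to a second exponential family, carried by a plane, by sending one parameter to infinity. It then determines, case by case, which members of that family lie in the closure. A general description of *rI*-closures, based on accessible faces of convex cores, is given in their later paper [3].

Section II proves the theorem of [2] directly. The example, the offending PM with its infinite third moment, and the idea of approaching that PM in two stages all come from [2]. Two observations shorten the argument. First, the mass missing from one branch of the support can be placed exactly on the other branch. This removes the second family, the limit at infinity and all use of the log-partition function. Second, log-convexity already fails when one of the two combined PMs is the normalized base measure. Hence the boundary case analyzed in [2] is not needed.

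Section III reproves the complementary result of [2], that no such example exists in lower dimension, without convex cores or extensions of exponential families. Neither section uses a result of [1]–[3].

## II. The Counterexample

Given a nonzero finite Borel measure $\mu$ on $\mathbb R^d$, the (full, standard) *exponential family* $\mathcal E_\mu$ is the set of all PMs with $\mu$-density $e^g$ for some affine function $g(x)=\vartheta_0+\langle\vartheta,x\rangle$. This set is log-convex.

As in [2], let $\mu$ be the image of the measure $t^{-2}\,dt$ on $\{t\in\mathbb R\colon |t|>1\}$ under
$$f(t)=(|t|^3,\ \operatorname{sgn}t\cdot\ln|t|,\ \operatorname{sgn}t).$$

*Theorem 1 ([2, Theorem 1]):* For this $\mu$, the set $cl_{rI}(\mathcal E_\mu)$ is not *rI*-closed and is not log-convex.

Since $f$ is a homeomorphism onto its image, we identify PMs on that image with PMs on $\{|t|>1\}$, and use densities with respect to $dt$. Then $\mathcal E_\mu$ consists of all PMs with a density of the form
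$$q(t)=c\,t^{-b-1}e^{-\varepsilon t^3},\qquad q(-t)=c'\,t^{\,b-3}e^{-\varepsilon t^3},\qquad t>1, \tag{1}$$
where $b,\varepsilon\in\mathbb R$ and $c,c'>0$. Indeed, (1) is $t^{-2}e^{g(f(t))}$ after the bijective substitution
$$\varepsilon=-\vartheta_1,\qquad b=1-\vartheta_2,\qquad c=e^{\vartheta_0+\vartheta_3},\qquad c'=e^{\vartheta_0-\vartheta_3}.$$
The only constraint on the four constants is that $q$ integrate to one, which forces $\varepsilon\geqslant0$.

For $a>0$, let $P_a$ be the Pareto distribution, with density $a\,t^{-a-1}$ on $t>1$. It satisfies $\int\ln t\,dP_a=1/a$, and $\int t^3\,dP_a$ is finite if and only if $a>3$. Thus, for any PM $Q$ whose density on $t>1$ is as in (1),
$$D(P_a\|Q)=\ln\frac ac+\frac ba-1+\varepsilon\int t^3\,dP_a, \tag{2}$$
with the convention $0\cdot\infty=0$.

*Proposition 1:* The closure $cl_{rI}(\mathcal E_\mu)$ contains $P_a$ for every $a>3$, but does not contain $P_3$.

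*Proof:* Let $a>3$ and $\varepsilon>0$, and take $b=c=a$ in (1). The right branch has mass $\int e^{-\varepsilon t^3}dP_a<1$. The left branch is integrable, so $c'>0$ can be chosen to make the total mass one. For the resulting $Q\in\mathcal E_\mu$, (2) reads $D(P_a\|Q)=\varepsilon\int t^3\,dP_a$, which tends to zero with $\varepsilon$.

If $Q\in\mathcal E_\mu$ and $D(P_3\|Q)$ is finite, then $\varepsilon=0$ by (2). Integrability of the two branches now requires $0<b<2$, and the right branch has mass $c/b\leqslant1$. Hence
$$D(P_3\|Q)\geqslant\ln\frac3b+\frac b3-1\geqslant\ln\frac32-\frac13>0,$$
because the middle expression decreases on $0<b\leqslant2$. $\square$

*Proof of Theorem 1:* By (2), $D(P_3\|P_a)=\ln(3/a)+a/3-1$, which tends to zero as $a\downarrow3$. Also, $P_3$ is a log-convex combination of $P_5$ and the PM $\mu/2\in\mathcal E_\mu$, since $\sqrt{t^{-6}\cdot t^{-2}}=t^{-4}$. Both assertions now follow from Proposition 1. $\square$

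*Remark 1:* The same formula settles the remaining Pareto distributions. For $a\leqslant3$, the PMs $Q\in\mathcal E_\mu$ with $D(P_a\|Q)$ finite are exactly those with $\varepsilon=0$, and for them $(b,c)$ ranges over $0<c<b<2$. By (2), $D(P_a\|\mathcal E_\mu)$ is therefore $0$ for $a\leqslant2$ and $\ln(a/2)+2/a-1$ for $2<a\leqslant3$. This recovers the exceptional interval of [2, Proposition 1], whose parameter $\tau_2$ equals $1-a$.

## III. Additional Results

From now on $\mu$ is any nonzero finite Borel measure on $\mathbb R^2$. Measures on $\mathbb R$ are covered by placing them on a coordinate axis. Write $\mathcal E=\mathcal E_\mu$ and $\mathcal C=cl_{rI}(\mathcal E)$, and let $\mathcal V$ be the closure of $\mathcal E$ in variation distance.

Pinsker's inequality $\|P-Q\|_1^2\leqslant2D(P\|Q)$, applied twice, gives
$$\mathcal C\subseteq cl_{rI}(\mathcal C)\subseteq\mathcal V.$$
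Moreover, $\mathcal V$ inherits log-convexity from $\mathcal E$. Indeed, Hölder's inequality and $|u^\alpha-v^\alpha|\leqslant|u-v|^\alpha$ show that probability densities satisfy
$$\|p^\alpha q^{1-\alpha}-\tilde p^{\,\alpha}\tilde q^{\,1-\alpha}\|_1\leqslant\|p-\tilde p\|_1^{\alpha}+\|q-\tilde q\|_1^{1-\alpha},$$
so log-convex combinations of PMs that are not mutually singular depend continuously on those PMs.

The two lemmas below are weak forms of facts in [3, Theorems 2 and 3], and are proved here directly. The use of pointwise limits of affine log-densities goes back to Geyer [4]; see also [5, Section 4].

Let $G$ be the set of affine functions $g$ on $\mathbb R^2$ with $\int e^g\,d\mu\leqslant1$. It is convex because the exponential function is. For a PM $P$, let $A_P$ be the smallest affine set of $P$-measure one. Affine functions that agree $P$-almost everywhere agree on $A_P$.

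*Lemma 1:* Every $P\in\mathcal V$ has a $\mu$-density equal to $e^{g_P}$ on $A_P$ and to zero elsewhere, where $g_P$ is affine on $A_P$ and is the pointwise limit there of a sequence $g_n\in G$. In particular, $P\in\mathcal E$ if $A_P=\mathbb R^2$.

*Proof:* Choose densities $e^{g_n}$ of members of $\mathcal E$ that converge to the density of $P$ in $L^1(\mu)$ and, after passing to a subsequence, $\mu$-almost everywhere. The points where $g_n$ has a finite limit form an affine set of $P$-measure one, which therefore contains $A_P$. Take for $g_P$ the limit on $A_P$. $\square$

For a line $A$ with a fixed orientation, the slopes along $A$ of the functions in $G$ form an interval $I_A$. By Lemma 1, if $P\in\mathcal V$ and $A\subseteq A_P$, then the slope of $g_P$ along $A$ lies in the closure of $I_A$.

*Lemma 2:* If $P\in\mathcal V\setminus\mathcal C$, then $P$ has no mean, $A=A_P$ is a line, and the slope of $g_P$ is not an interior point of $I_A$.

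*Proof:* For $k\in G$, normalizing $e^k$ to a probability density does not decrease it. Hence
$$D(P\|\mathcal E)\leqslant\int(g_P-k)\,dP,\qquad k\in G. \tag{3}$$
Take $g_n$ from Lemma 1. If $P$ had a mean $m$, necessarily in $A$, then (3) would give $D(P\|\mathcal E)\leqslant g_P(m)-g_n(m)\to0$. So $P$ has no mean, and $A$ is not a point. Since $P\notin\mathcal E$, neither is $A$ the plane.

Suppose that the slope $s$ of $g_P$ is interior to $I_A$, and fix $h^-,h^+\in G$ with slopes below and above $s$, respectively. The slopes of $g_n$ tend to $s$. Hence there are $h_n\in\{h^-,h^+\}$ and $\delta_n\in[0,1]$, with $\delta_n\to0$, such that
$$k_n=(1-\delta_n)g_n+\delta_nh_n\in G$$
has slope exactly $s$. On $A$, the difference $g_P-k_n$ is then a constant that tends to zero. By (3), $P\in\mathcal C$, a contradiction. $\square$

*Theorem 2 ([2, Theorem 2]):* For every nonzero finite Borel measure $\mu$ on $\mathbb R^2$, the set $cl_{rI}(\mathcal E_\mu)$ is *rI*-closed and log-convex.

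*Proof:* *rI*-closedness: Suppose $P\in cl_{rI}(\mathcal C)\setminus\mathcal C$. By Lemma 2, $A_P$ is a line and $P$ has no mean. Choose $Q\in\mathcal C$ with $D(P\|Q)<D(P\|\mathcal E)$. Then $Q\notin\mathcal E$, so $A_Q$ is not the plane. Since $D(P\|Q)$ is finite, $P\ll Q$, and therefore $A_Q=A_P$. Finiteness also makes the affine function $g_P-g_Q$ on this line $P$-integrable. As $P$ has no mean, this function is constant. Thus $P=Q\in\mathcal C$, a contradiction.

Log-convexity: Suppose that a log-convex combination $R$ of $P,Q\in\mathcal C$ is not in $\mathcal C$. Since $R\in\mathcal V$, Lemma 2 shows that $A=A_R$ is a line and that the slope of $g_R$ is not interior to $I_A$. We have $A\subseteq A_P\cap A_Q$ and, for some $0<\alpha<1$,
$$g_R=\alpha g_P+(1-\alpha)g_Q+\text{const}\qquad\text{on }A.$$
The slopes of $g_P$ and $g_Q$ along $A$ lie in the closure of $I_A$. If they differed, the slope of $g_R$ would be interior to $I_A$, so all three slopes coincide. The PMs $P$ and $Q$ are not both in the log-convex set $\mathcal E$; say $P\notin\mathcal E$. Then $A_P=A$, and $g_R-g_P$ is constant on $A$. Thus $R=P\in\mathcal C$, a contradiction. $\square$
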